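# Assessing Feature Theories by Rank: A Dichotomy for Counting Parses under Non-Uniform #ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of a feature theory determines the complexity of the unification grammars that use it. Here a feature theory is any set of values with any relations on it. A grammar has finitely many features and an off-line parsable context-free backbone.

For finitely many relations and variables, consider the matrix that records which descriptions of size at most $s$ are consistent with each other. If all these matrices have rank polynomial in $s$, then the parses of every grammar can be counted by circuits of polynomial size. Otherwise some fixed grammar has no such circuits, provided that counting the solutions of 3SAT requires circuits of exponential size.

For recognition we prove an unconditional counterpart about tabular parsers. All grammars have non-uniform parsing tables of polynomial size and bounded fan-out if, and only if, the number of pairwise inconsistent satisfiable descriptions grows polynomially.

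## 1 Introduction

Feature theories are commonly compared by the complexity of their satisfiability problems. Trautwein [Tra95] showed how little this says about grammars. He combined a regular grammar with a theory that is solvable in quadratic time, and obtained an NP-complete language. He also argued that a hard theory need not make its grammars hard. His results leave open what one should measure in a feature theory instead.

In this paper we give two answers, both valid for arbitrary feature theories. The first concerns counting the parses of a sentence. This is the unweighted case of the summation on which stochastic unification grammars depend [Abn97, GJ02]. The relevant measure is the *rank* of the matrix that says which descriptions are consistent. Polynomial rank gives polynomial-size circuits for every grammar. Under a non-uniform counting version of the Exponential Time Hypothesis, superpolynomial rank gives a fixed grammar without such circuits. That grammar then has no polynomial-time counting algorithm of any kind.

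The second answer concerns recognition by tabular parsers. The relevant measure is the *contrast* of the theory, the largest number of pairwise inconsistent satisfiable descriptions of a given size. Without any hypothesis, we prove that all grammars have tables of polynomial size and bounded fan-out exactly when the contrast is polynomial. The tables may be chosen separately for each sentence length.

Most earlier results fix the feature theory. They either prove hardness [Joh88, Tra95, TT95] or restrict the grammars until they become tractable [FW06, WK20]. Treating the theory as a parameter goes back to Höhfeld and Smolka [HS88]. Berkholz, Mengel and Wilhelm [BMW24] classify the finite-domain constraint languages whose solution sets can be compiled efficiently. On finite domains both of our measures are bounded.

One direction of each of our theorems uses a known method. Low rank yields algorithms, as for tree series [BL83] and connection matrices [Lov12]. High contrast yields a fooling-set bound [GS96]. Our contribution lies in the two converses.

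The closest work is that of Curticapean, Lindzey and Nederlof [CLN18]. They turn a rank bound into a conditional lower bound for one problem, counting Hamiltonian cycles. Like them, we rely on cancellation. Their gadgets, however, contain the inverse of a constant-size submatrix, and they obtain hardness from a growing pathwidth. A fixed grammar has a fixed number of features, and our matrix is too large to be written in the input. We show that a few random linear forms can take the place of its inverse.

Section 2 fixes the terminology. Section 3 defines the two measures and states the theorems. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 draws conclusions.

## 2 Preliminaries

**Complexity theory.** A problem has circuits of polynomial size exactly when it can be solved in polynomial time with polynomially long advice that depends only on the input length. The problem #3SAT asks for the number of satisfying assignments of a formula in 3-conjunctive normal form. It is #P-complete [Val79]. We use the following non-uniform form of the counting Exponential Time Hypothesis [DHM+14].

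**Hypothesis (non-uniform #ETH).** There is a $\delta>0$ such that, for all sufficiently large $m$, every circuit for #3SAT on $m$ variables has size at least $2^{\delta m}$.

Throughout, $\log$ has base 2.

**Feature theory.** A *feature theory* $T$ is a nonempty set $D$ of values with a family of relations on $D$, each of finite arity. Nothing is assumed to be computable. A *constraint* applies one of these relations, or equality $\doteq$, to variables. For instance, $D$ may consist of the feature trees. The relations may then be those definable by path equations, with or without negation, disjunction, quantifiers or regular paths.

**Unification grammars.** A *grammar over $T$* has a context-free backbone without detours $A\Rightarrow^+A$. This is off-line parsability. Every nonterminal carries the same finite number of variables, its *features*. Every rule is annotated with a finite conjunction of constraints on the features of its nonterminals and on local variables. A rewrite rule may be listed several times, and its copies count as different rules.

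A *parse* of a nonempty string is a derivation tree for it whose annotations can be satisfied simultaneously. Thus we count trees, and not assignments of values. For a fixed grammar, the *counting problem* asks for the number of parses of a string. The *recognition problem* asks whether there is one.

**Fact 2.1.** Every grammar can be replaced by one with only rules $A\to a$ and $A\to BC$, which has the same number of parses for every nonempty string.

**Proof.** Without detours there are finitely many trees with empty yield, and chains of nodes with the same yield have bounded length. Absorb these trees and chains into single rules, conjoining the annotations and making the inner features local. Then split long rules by means of fresh nonterminals that carry the features of the daughters they cover. ∎

**Tables.** We model a tabular parser for one sentence length by a binary multiple context-free grammar [SMFK91]. A *table of fan-out $f$* has finitely many *items*. Each item derives tuples with a fixed number, at most $f$, of strings. The start item derives single strings. There are two kinds of rules:

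- a rule that gives an item a fixed tuple containing one letter in all;
- a rule that builds a tuple by concatenating the components of one or two items, using each component exactly once.

The size of a table is its number of items and rules. For fixed $f$, the usual chart algorithm runs in time polynomial in this size and in the sentence length.

A grammar *has polynomial tables of fan-out $f$* if, for every $n$, some table of fan-out $f$ and size polynomial in $n$ derives exactly its sentences of length $n$.

## 3 Two measures of a feature theory

A grammar uses finitely many relations, and each rule sees boundedly many variables. We therefore measure a theory one *fragment* at a time. A fragment consists of a finite set $\Phi$ of relations and a number $k$.

The *descriptions* of the fragment are built by $\wedge$ and $\exists x_i$ from the constraints over $\Phi$ in the variables $x_1,\dots,x_k$. Variables may be quantified repeatedly. The *size* $|\varphi|$ is the number of occurrences of constraints and quantifiers, so $|\varphi\wedge\psi|=|\varphi|+|\psi|$. Two descriptions are *consistent* if their conjunction is satisfiable.

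**Definition 3.1.** Let $M_s$ be the matrix indexed by the descriptions of size at most $s$, with entry 1 for consistent pairs and 0 for the others.

- The *rank* $\rho(s)$ is the rank of $M_s$ over $\mathbb Q$.
- The *contrast* $\nu(s)$ is the largest number of pairwise inconsistent satisfiable descriptions of size at most $s$.

A theory has *polynomial rank* (*polynomial contrast*) if, in each fragment, $\rho$ (respectively $\nu$) is bounded by some polynomial.

Pairwise inconsistent satisfiable descriptions give an identity submatrix. Hence $\nu(s)\le\rho(s)\le 2^{O(s)}$.

**Examples.**

- *Path equations.* A description of size $O(m)$ can specify a list of $m$ values $+$ and $-$. So the theory of [Tra95] has exponential contrast and rank.

- *Hard satisfiability.* A finite domain has bounded rank in each fragment, although satisfiability may be NP-complete. Bounded rank also holds for a homogeneous directed graph, which has finitely many orbits of $k$-tuples. There satisfiability may even be undecidable [BN06].

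- *Counters.* For a nonempty $I\subseteq\mathbb N$, take one directed path of each length in $I$, with the relations "successor", "first" and "last". Each connected part of a satisfiable description of size $s$ collapses to a path with at most $s$ edges. So such descriptions define only polynomially many sets, and the rank is polynomial. One grammar generates $\{a^n: n\in I,\ n\ge1\}$. Since $I$ is arbitrary, our upper bounds have to be non-uniform.

- *Counters with comparisons.* Take $\mathbb Z$ with zero, successor, $\le$ and $\ne$. In a solution of a description of size $s$, all gaps between the values used, including 0, can be shrunk to 1. Hence $\nu(s)\le(2s+2k+1)^k$. On the other hand, each $Y\subseteq\{1,\dots,m\}$ has a three-variable description of size $O(m)$, which counts up to $m$ and excludes the non-members. The matrix $[Y\cap Y'=\emptyset]$ is a Kronecker power of an invertible matrix. So the matrix $[Y\cap Y'\neq\emptyset]$ has rank at least $2^m-1$. This theory has polynomial contrast and exponential rank.

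We can now state the two results.

**Theorem 3.2.** Let $T$ be any feature theory.

1. If $T$ has polynomial rank, then the counting problem of every grammar over $T$ has circuits of polynomial size.
2. Under non-uniform #ETH, the converse holds.
3. If some fragment has $\rho(s)\ge2^{s^\varepsilon}$ for some $\varepsilon>0$ and all large $s$, then the counting problem of some grammar over $T$ is #P-hard under polynomial-time Turing reductions with polynomial advice.

Part 2 needs some hypothesis. If #P had polynomial circuits, the theory of path equations would refute it.

**Theorem 3.3.** For any feature theory $T$, the following are equivalent.

1. $T$ has polynomial contrast.
2. Every grammar over $T$ has polynomial tables of fan-out 2.
3. Every grammar over $T$ has polynomial tables of some fixed fan-out.

In particular, polynomial contrast gives polynomial-size recognition circuits. For counters with comparisons, all grammars therefore have such circuits, while counting is #P-hard in the sense of Theorem 3.2.

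## 4 Upper bounds

In this section we fix a grammar $G$ in the form of Fact 2.1 and a sentence length $n$. We first translate parts of derivation trees into descriptions. Then we treat counting, and finally we construct the tables.

### 4.1 Pieces of derivations

Let $\Phi$ contain the relations used in $G$. Choose $k$ large enough to hold three disjoint feature tuples $\bar x,\bar y,\bar z$, with $x_1$ in $\bar x$, and the local variables of any rule. After we quantify its local variables, an annotation is a description $r(\bar x)$ or $r(\bar x,\bar y,\bar z)$. The empty annotation is written $x_1\doteq x_1$.

A *piece* is a derivation tree with any root category and at least one terminal. At most one leaf, the *foot*, is an unexpanded nonterminal. The annotations need not be satisfiable. The *weight* of a piece is its number of terminals. Its yield is a string, or a pair of strings if it has a foot.

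We build pieces $P$, together with descriptions $\varphi_P(\bar x,\bar y)$, by three operations.

- *Leaf.* A rule $A\to a$ is a piece, with description $r(\bar x)$.
- *Side.* A rule $A\to BC$ and a footless piece $Q$ with root $C$ give a piece with foot $B$. Its description is $\exists\bar z\,(r(\bar x,\bar y,\bar z)\wedge\varphi_Q(\bar z))$. The case $A\to CB$ is symmetric.
- *Composition.* Putting $Q$ at the foot of $P$ gives $PQ$, with description $\exists\bar z\,(\varphi_P(\bar x,\bar z)\wedge\varphi_Q(\bar z,\bar y))$.

All renamings are permutations of the $k$ variables. The description $\varphi_P$ says that the values $\bar x$ at the root and $\bar y$ at the foot extend to a solution of all annotations in $P$.

**Lemma 4.1.** A piece of weight $w$ has a description of size $O(w)$. It can be built by operations nested to depth at most $6\log w+1$, where leaves have depth 0.

**Proof.** Any construction uses $w$ leaves, $w-1$ compositions and at most $w$ side operations. This gives the size.

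The depth bound is the usual balancing argument [Ruz80]. Follow the path from the root to the foot. If there is no foot, always follow the heavier daughter. This writes the piece as $Q_1\cdots Q_j$, where each $Q_i$ results from a side operation or is a final leaf. Choose $i$ such that $Q_1\cdots Q_{i-1}$ and $Q_{i+1}\cdots Q_j$ each have weight at most $w/2$.

Three levels of operations build the piece from these two parts, where present, and from the footless piece inside $Q_i$. If the original piece is footless, this last piece also has weight at most $w/2$. So six levels always halve the weight. Weight 1 needs depth at most 1. ∎

### 4.2 Counting with low rank

**Lemma 4.2.** If $\rho$ is polynomially bounded in the fragment $(\Phi,k)$, then the counting problem of $G$ has circuits of polynomial size.

**Proof.** For each category $A$ and each $w<n$ we define a matrix. Its rows are the footless pieces $Q$ with root $A$ and weight $w$. Its columns are the pieces $P$ of weight $n-w$ with the start category at the root and $A$ at the foot. The entry is 1 if $PQ$ is a parse, and 0 otherwise. For $w=n$ and the start category we use one column, which says whether $Q$ is a parse. By Lemma 4.1, these matrices have rank at most $\rho(O(n))$. Choose a basis among the rows of each.

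Let $r(Q,Q')$ be the piece that a binary rule $r$ forms from $Q$ and $Q'$. For fixed $Q'$, each entry in the row of $r(Q,Q')$ is a fixed entry in the row of $Q$. The same holds with $Q$ and $Q'$ exchanged. Hence the coordinates of the row of $r(Q,Q')$ are a bilinear function of those of $Q$ and $Q'$.

The advice consists of these bilinear functions and of the coordinates of the leaves. By Cramer's rule, all their coefficients have polynomial length.

For each substring and category $A$, we compute the coordinates of the sum of the rows of all footless pieces with that yield and root $A$. By bilinearity, the CKY recursion does this. Each sum is an integer vector with entries at most $2^{O(n)}$, so its coordinates also have polynomial length. The sum for the whole string and the start category is the number of parses. ∎

### 4.3 Few descriptions suffice

For the rest of this section, let $c$ be an integer with $\nu(s)\le s^c$ for all $s\ge2$. First we replace the theory by a small set of points. The binary tree in the proof is the one familiar from the existence of atomic models [Vau61].

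**Lemma 4.3.** For every sufficiently large $S$, there are a set $\Omega$ with $|\Omega|<S^{c+1}$ and subsets $[\varphi]\subseteq\Omega$, for $|\varphi|\le S$, such that

1. $[\varphi]\neq\emptyset$ if, and only if, $\varphi$ is satisfiable;
2. $[\varphi\wedge\psi]=[\varphi]\cap[\psi]$ whenever $|\varphi\wedge\psi|\le S$.

**Proof.** Let $t=\lceil(c+1)\log S\rceil$. For large $S$ we have $\nu((t+1)S)<S^{c+1}\le2^t$. Call a satisfiable description $\omega$ *prime* if, whenever $\alpha$ and $\beta$ have size at most $S$ and are each consistent with $\omega$, so is $\alpha\wedge\beta$.

A satisfiable $\omega$ that is not prime has satisfiable extensions $\omega\wedge\alpha$ and $\omega\wedge\beta$ that are inconsistent with each other. Start from a satisfiable $\varphi$ of size at most $S$, and split repeatedly in this way. If no prime appeared at a depth below $t$, we would obtain $2^t$ pairwise inconsistent satisfiable descriptions of size at most $(t+1)S$. That is impossible. So $\varphi$ has a prime extension of size at most $tS$.

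Let $\Omega$ be a maximal set of pairwise inconsistent primes of size at most $tS$. Let $[\varphi]$ consist of its members that are consistent with $\varphi$. Primality gives (2). By maximality, the prime extension of a satisfiable $\varphi$ is consistent with a member of $\Omega$. This gives (1). ∎

The points of $\Omega$ cannot serve directly as items. They are larger than the descriptions for which they are prime. Applying the lemma once for each of the $O(\log n)$ levels of Lemma 4.1 would cost a logarithmic factor in size at each level, and the total would be superpolynomial. The next lemma makes the factor constant.

Fix a number $u$, and call a description *small* if its size is at most $u$. We say that $\sigma$ *guarantees* $\theta$ if $\theta\wedge\alpha\wedge\beta$ is satisfiable for all small $\alpha$ and $\beta$ that are each consistent with $\sigma$. Such a $\sigma$ allows us to test $\alpha$ and $\beta$ separately.

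**Lemma 4.4.** Take $S$ and $\Omega$ from Lemma 4.3, and put $N=|\Omega|$. Let $q,d,s$ be positive integers with
$$q^d>N,\qquad s\ge u(2+2q\ln N),\qquad 4^ds\le S .$$
Then there is a set $\mathcal S$ of at most $dN$ descriptions, each of size at most $3^ds$, with the following property. If $|\theta|\le s$, if $\alpha,\beta$ are small, and if $\theta\wedge\alpha\wedge\beta$ is satisfiable, then some $\sigma\in\mathcal S$ guarantees $\theta$ and is consistent with $\alpha$ and with $\beta$.

**Proof.** Call $\psi$ *saturated* if $[\psi]\ne\emptyset$ and, for every small $\gamma$, the set $[\gamma]$ contains either no point of $[\psi]$ or a fraction at least $1-1/(2q)$ of its points. The notion resembles the good sets of [MS14].

If a satisfiable $\psi$ is not saturated, conjoin a $\gamma$ that shows this. The set $[\psi]$ stays nonempty and loses a fraction greater than $1/(2q)$ of its points. So we reach a saturated description after at most $2q\ln N$ steps.

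For $1\le i\le d$ and $\omega\in\Omega$, consider the saturated $\sigma$ of size at most $3^is$ with $\omega\in[\sigma]$. If there are any, let $\sigma_{i,\omega}$ be one with the fewest points. These descriptions form $\mathcal S$.

Now let $\theta,\alpha,\beta$ be given. We construct saturated descriptions $\psi_i$ such that
$$|\psi_i|\le3^is,\qquad [\psi_i]\subseteq[\theta\wedge\alpha\wedge\beta],\qquad |[\psi_i]|\le N/q^{i-1}.$$
We obtain $\psi_1$ by saturating $\theta\wedge\alpha\wedge\beta$. Given $\psi_i$, choose $\omega\in[\psi_i]$ and put $\sigma=\sigma_{i,\omega}$. Then $|[\sigma]|\le|[\psi_i]|$. The point $\omega$ shows that $\sigma$ is consistent with $\alpha$ and with $\beta$. There are two cases.

*More than $|[\sigma]|/q$ points of $[\sigma]$ lie in $[\psi_i]$.* All these points lie in $[\theta]$. Two small descriptions that are each consistent with $\sigma$ together miss at most $|[\sigma]|/q$ points of $[\sigma]$. So they share a point with $[\theta]$. Hence $\sigma$ guarantees $\theta$, and we are done.

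*At most $|[\sigma]|/q$ points of $[\sigma]$ lie in $[\psi_i]$.* Then $1\le|[\psi_i]\cap[\sigma]|\le N/q^i$, so $i<d$. Saturate $\psi_i\wedge\sigma$ to obtain $\psi_{i+1}$. Its size is at most $2\cdot3^is+s\le3^{i+1}s$.

The first case therefore occurs for some $i\le d$. Every conjunction to which we applied Lemma 4.3 has size at most $3^ds+u\le S$. ∎

### 4.4 The table

**Lemma 4.5.** If $\nu$ is polynomially bounded in the fragment $(\Phi,k)$, then $G$ has polynomial tables of fan-out 2.

**Proof.** We may assume that $n$ is large. Choose $u=O(n)$ such that all annotations, and the descriptions of all pieces of weight at most $n$, are small. Put
$$h=\lceil6\log n\rceil+1,\qquad d=2c+2,\qquad q=n^{12d+2},\qquad S=q^2 .$$
Lemma 4.3 gives $N<S^{c+1}=q^d$. Put $s_0=\lceil u(2+2q\ln N)\rceil+k$ and $s_i=4^{di}s_0$. Then
$$s_h=O(n^{12d}\cdot nq\log n)=o(S).$$
So for each $i<h$, Lemma 4.4 with $s=s_i$ provides a set $\mathcal S_i$.

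From $\sigma\in\mathcal S_i$ we derive two descriptions. For $\sigma'$, quantify all variables outside $\bar x,\bar z$, and exchange $\bar y$ and $\bar z$. For $\sigma''$, quantify all variables outside $\bar z,\bar y$, and exchange $\bar x$ and $\bar z$. Then $\sigma'$ is consistent with $\varphi_P$ exactly when $\sigma$ is consistent with $\varphi_P(\bar x,\bar z)$. Likewise, $\sigma''$ is consistent with $\varphi_Q$ exactly when $\sigma$ is consistent with $\varphi_Q(\bar z,\bar y)$.

Let $\Theta_0=\{x_1\doteq x_1\}$ and $\Theta_{i+1}=\{\sigma',\sigma'':\sigma\in\mathcal S_i\}$. The members of $\Theta_i$ have size at most $s_i$, and their free variables lie in $\bar x,\bar y$.

The items are the tuples $(A,B,w,i,\theta)$. Here $A$ is a root category, $B$ is a foot category or $\bot$ for no foot, $1\le w\le n$, $0\le i\le h$ and $\theta\in\Theta_i$. There are three kinds of rules. In the last two, $i<h$ and $\sigma$ ranges over the members of $\mathcal S_i$ that guarantee $\theta$.

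- $(A,\bot,1,i,\theta)$ derives $a$, if some rule $A\to a$ has an annotation consistent with $\theta$.
- $(A,B,w,i,\theta)$ is built from $(C,\bot,w,i+1,\sigma'')$, if some rule $A\to BC$ has an annotation $r(\bar x,\bar y,\bar z)$ consistent with $\sigma$. The case $A\to CB$ is symmetric.
- $(A,C,w+w',i,\theta)$ is built from $(A,B,w,i+1,\sigma')$ and $(B,C,w',i+1,\sigma'')$.

The strings are combined as the yields are in the side and composition operations. The table has polynomial size and fan-out 2.

*Soundness.* We claim that $(A,B,w,i,\theta)$ derives only yields of pieces $P$ with root $A$, foot $B$ and weight $w$ such that $\varphi_P$ is consistent with $\theta$. This is clear for the first kind of rule. For the others, $\varphi_P=\exists\bar z(\alpha\wedge\beta)$ with $\alpha,\beta$ small. By induction, or by the condition on the rule, $\alpha$ and $\beta$ are each consistent with $\sigma$. As $\sigma$ guarantees $\theta$, the claim follows.

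*Completeness.* We claim that the item derives the yield of every such piece that can be built in depth $h-i$. This is clear for a leaf. Otherwise $\theta\wedge\alpha\wedge\beta$ is satisfiable, because $\bar z$ is not free in $\theta$. Lemma 4.4 supplies a suitable $\sigma$, and the induction hypothesis applies at level $i+1$.

By Lemma 4.1, the item with the start category, no foot, weight $n$ and level 0 derives exactly the sentences of length $n$. ∎

## 5 On lower bounds

We now fix an arbitrary fragment $(\Phi,k)$. We present one grammar $H$ for it and determine what $H$ counts. Then we derive both lower bounds from this grammar.

### 5.1 A fixed grammar

We write descriptions in prefix notation over a finite alphabet $\Gamma$. It contains the constraints, the symbol $\wedge$, the quantifiers $\exists x_i$, and a unary symbol $\Box$ that has no effect.

Each nonterminal of $H$ has $2k$ features, $\bar x=(x_1,\dots,x_k)$ and $\bar y$. The start symbol is $E$, and the rules are in Table 1. To *pass* a feature is to equate its values at mother and daughter. The symbols $\gamma$ and $\delta$ range over $\Gamma$.

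| Rule | Annotation |
|---|---|
| $E\to\mathtt 1$ | none |
| $E\to{\times}EE\mid{+}EK\mid{+}KE$ | pass $\bar x,\bar y$ to each daughter $E$ |
| $E\to\sharp E$ | pass $\bar x$ only |
| $E\to\langle F\rangle$ | $\bar x$ of $F$ equals $\bar x$ of $E$ |
| $E\to[F]$ | $\bar x$ of $F$ equals $\bar y$ of $E$ |
| $F\to L_\gamma$, for a constraint $\gamma$ | $\gamma$ holds of the mother's $\bar x$ |
| $F\to L_\wedge FF\mid L_\Box F$ | pass $\bar x$ to each daughter $F$ |
| $F\to L_{\exists x_i}F$ | pass $\bar x$, except $x_i$, to the daughter $F$ |
| $L_\gamma\to\delta L_\gamma\mid\gamma Z$ | none |
| $Z\to\delta Z\mid{;}$ | none |
| $K\to\mathtt 1\mid{\times}KK\mid{+}KK\mid\sharp K\mid\langle Y\rangle\mid[Y]$ | none |
| $Y\to\delta Y\mid{;}Y\mid{;}$ | none |

*Table 1: The grammar $H$.*

Fix $s$. A *code* is a well-formed prefix string in $\Gamma^{2s}$, and $U$ is the set of codes. After padding with $\Box$, every description of size at most $s$ has a code.

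Let $X$ be the set of subsets of $U$. By Möbius inversion, there is a function $\mu:X\to\mathbb Z$ such that, for all $P\subseteq U$,
$$\sum_{\xi\supseteq P}\mu(\xi)=\begin{cases}1&\text{if the conjunction of $P$ is satisfiable,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
For a function $g$ on $X$, put $\Lambda(g)=\sum_\xi\mu(\xi)g(\xi)$. For a code $v$, let $z_v(\xi)$ be 1 if $v\in\xi$, and 0 otherwise. Then $\Lambda(1)=1$, and the matrix $(\Lambda(z_vz_{v'}))$ contains $M_s$.

A *slot* is a string over $\Gamma$ followed by a semicolon. A *template* $t$ is a sequence of $2s$ slots. If $\gamma$ occurs $r_{i,\gamma}$ times in slot $i$, we put
$$\ell_t=\sum_{v\in U}\Big(\prod_{i=1}^{2s}r_{i,v_i}\Big)z_v .$$

*Expressions* are built from $\mathtt 1$, $\langle t\rangle$ and $[t]$ by the prefix operators $+$, $\times$ and $\sharp$. An expression $e$ has an integer value $e(\xi,\eta)$ for all $\xi,\eta\in X$. The symbols $\mathtt 1,+,\times$ have their arithmetical meaning, and
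$$\langle t\rangle(\xi,\eta)=\ell_t(\xi),\qquad[t](\xi,\eta)=\ell_t(\eta),\qquad(\sharp e)(\xi,\eta)=\sum_{\eta'}\mu(\eta')\,e(\xi,\eta').$$

**Lemma 5.1.** An expression $e$ has exactly $\sum_{\xi,\eta}\mu(\xi)\mu(\eta)\,e(\xi,\eta)$ parses in $H$.

**Proof.** Prefix notation is unambiguous, so every derivation tree follows the structure of $e$. The nonterminal $K$ derives each expression in one way. The nonterminal $L_\gamma$ derives a slot once for each occurrence of $\gamma$. Hence $F$ derives a template by $\prod_i r_{i,v_i}$ trees for each code $v$. The annotations of such a tree can be satisfied exactly when the values $\bar x$ at its root satisfy $v$.

A tree with root $E$ thus imposes a set $P$ of codes on the root's $\bar x$, and a set $Q$ on the root's $\bar y$. It also imposes a set of codes on the fresh $\bar y$ of each application of $E\to\sharp E$. Call the tree *admissible* if each of these last sets is satisfiable. All these tuples are independent. So the tree is a parse exactly when it is admissible and both $P$ and $Q$ are satisfiable.

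By induction on $e$,
$$e(\xi,\eta)=\sum_{\text{admissible trees for }e}[P\subseteq\xi]\,[Q\subseteq\eta].$$
Indeed, $+$ selects one operand, $\times$ unites the sets of two independent trees, and the case $\sharp$ follows from (1). Applying (1) to $\xi$ and to $\eta$ proves the lemma. ∎

### 5.2 High contrast needs large tables

**Lemma 5.2.** For every $f$ and $s$, there is an $n=O(fs)$ such that every table of fan-out $f$ for the sentences of $H$ of length $n$ has at least $\nu(s)$ items.

**Proof.** Take $\nu(s)$ pairwise inconsistent satisfiable descriptions of size at most $s$. Let $t_i$ be the template that spells a code of the $i$-th description, with one symbol in each slot. The *block* ${\times}\langle t_i\rangle$ has length $\lambda=4s+3$. Let $e_i$ consist of $8f+4$ copies of this block, followed by $\mathtt 1$. It is a sentence of length $n=(8f+4)\lambda+1$.

In a table derivation of $e_i$, descend to the longer daughter until the total length is at most $n/2$. The item reached covers more than $n/4>2f\lambda+1$ letters, and at least as many letters lie outside it. The ends of its components cut at most $2f$ blocks. So an uncut block lies inside the item, and another lies outside.

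Suppose that $e_i$ and $e_j$, with $i\ne j$, lead to the same item. Exchanging the subderivations gives a string that contains both $\langle t_i\rangle$ and $\langle t_j\rangle$, and no $+$. A parse of this string cannot use $K$. It would therefore impose both descriptions on the root's $\bar x$, which is impossible. Hence the items are distinct. ∎

### 5.3 From rank to cells

High rank tells us that many descriptions behave differently. It does not tell us how a grammar could enumerate them, since they may be scattered among the codes without any pattern. The next lemma avoids such an enumeration.

In this subsection we compute modulo a prime $p\ge4s$. A *form* is a linear combination of the functions $z_v$. A *random form* is $\ell_t$, where the multiplicities $r_{i,\gamma}$ are drawn independently and uniformly from $\{0,\dots,p-1\}$.

**Fact 5.3.** A nonzero linear functional $\pi$ on the space of forms is nonzero on a random form with probability at least $1/2$.

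Indeed, $\pi(\ell_t)=\sum_v\pi(z_v)\prod_ir_{i,v_i}$ is a nonzero polynomial of degree $2s$ in the multiplicities. By the Schwartz–Zippel lemma [Sch80], it vanishes with probability at most $2s/p$.

A list of forms partitions $X$ into *cells*, according to the values that the forms take. The *mass* of a set $C\subseteq X$ is $\Lambda(1_C)$ modulo $p$. A set of nonzero mass has a part of nonzero mass in every partition. The indicator of $\ell=a$ is $1-(\ell-a)^{p-1}$. So the indicator of a cell of $j$ forms is a polynomial of degree at most $j(p-1)$ in the $z_v$.

**Lemma 5.4.** Suppose that $M_s$ has rank at least $\varrho\ge2$ modulo $p$, where $\varrho$ is an integer. Then there are $O(p\log^2\varrho)$ templates, with multiplicities below $p$, whose forms have at least $\varrho/8$ cells of nonzero mass.

**Proof.** Put $r=\lceil\log\varrho\rceil+2$ and $\Delta=(p-1)(2r^2+2)$. Call a set $C$ *alive* if $\Lambda(1_C\,g)\neq0$ for some polynomial $g$ of degree at most $\Delta$ in the $z_v$. A set that is alive may still have mass zero. We first find many cells that are alive, and then refine them to cells of nonzero mass.

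*Step 1: some list of at most $2r^2$ templates has $\varrho/4$ cells that are alive.*

A *seed* is a cell of nonzero mass of two arbitrary forms. Call a set $B$ of nonzero mass *solid* if, with probability at least $1/2$, the cells of $r$ random forms cut $B$ into parts of which exactly one has nonzero mass. We distinguish two cases.

*Case A: there is a seed $B_0$ such that $B_0\cap C$ is not solid for any cell $C$ of at most $2r^2$ forms.*

Draw $2r$ batches of $r$ random forms, and cut $B_0$ by one batch after another. Each part of nonzero mass leaves at least one such part after the next batch. It leaves at least two with probability at least $1/2$. So the expected final number of parts of nonzero mass is at least $(3/2)^{2r}\ge\varrho$. The corresponding cells are alive, as $g=1_{B_0}$ shows.

*Case B: every seed $B_0$ contains a solid set $B=B_0\cap C$, with $C$ a cell of at most $2r^2$ forms.*

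The indicator of such a set $B$ has degree at most $\Delta$. We associate with $B$ the linear functional
$$\pi_B(\ell)=\Lambda(1_B\,\ell)/\Lambda(1_B).$$

Let $\ell$ be a form with $\Lambda(\ell\ell')\ne0$ for some form $\ell'$. Expanding over the cells of $\ell,\ell'$, we find a seed on which $\ell$ has a constant value $a\ne0$. The solid set $B$ inside it has $\pi_B(\ell)=a$. So the common kernel of all the $\pi_B$ lies in the kernel of the bilinear form $\Lambda(\ell\ell')$. That kernel has codimension at least $\varrho$. Hence there are solid sets $B_1,\dots,B_\varrho$ of this kind with distinct functionals $\pi_1,\dots,\pi_\varrho$.

Draw random forms $\ell_1,\dots,\ell_r$, and put $a_i=(\pi_i(\ell_1),\dots,\pi_i(\ell_r))$. Fix $i$. With probability at least $1/2$, exactly one cell $C_i$ meets $B_i$ in a set of nonzero mass. This cell is alive, as $g=1_{B_i}$ shows. Expanding $\Lambda(1_{B_i}\ell_j)$ over the cells shows that the forms take the values $a_i$ on $C_i$.

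By Fact 5.3, $a_i$ differs from all the other $a_{i'}$ with probability at least $1-\varrho2^{-r}\ge3/4$. Both events thus hold with probability at least $1/4$. For some outcome they hold for at least $\varrho/4$ indices $i$, and the corresponding cells are distinct.

*Step 2: refinement.*

Fix the list from Step 1, and let $C$ be one of its cells that is alive. By linearity, $\Lambda(1_C\,g_1\cdots g_j)\ne0$ for some forms $g_1,\dots,g_j$ with $j\le\Delta$.

Draw fresh random forms one at a time. The functional $\ell\mapsto\Lambda(1_C\,\ell\,g_2\cdots g_j)$ is nonzero. By Fact 5.3, after at most two draws on average we find a form that can replace $g_1$ and keep the value nonzero. We replace $g_2,\dots,g_j$ in the same way.

By Markov's inequality, $4\Delta$ draws suffice with probability at least $1/2$. In that event, the product of the replacements is constant on each cell of the extended list. So one of those cells inside $C$ has nonzero mass.

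We use the same $4\Delta$ random forms for all $C$. For some outcome, at least half of the cells that were alive contain a cell of nonzero mass. The total number of templates is at most $2r^2+4\Delta=O(p\log^2\varrho)$. ∎

### 5.4 The reduction from #3SAT

The cells will represent truth assignments. Their masses are arbitrary, and we use the operator $\sharp$ to divide them out.

**Lemma 5.5.** Let $1\le m\le\log\rho(s)-4$. Given advice that depends only on $s$ and $m$, the problem #3SAT on $m$ variables can be solved with $m+1$ queries to the counting problem of $H$. The advice length and the running time are polynomial in $s$.

**Proof.** Write $\rho=\rho(s)$. Since $\rho\le|\Gamma|^{2s}$, we have $m=O(s)$. So a formula $\chi$ on $m$ variables, without repeated clauses, has size polynomial in $s$.

*The primes.* Take a nonsingular $\rho\times\rho$ submatrix of $M_s$. By Hadamard's inequality, its determinant has absolute value at most $\rho^{\rho/2}$. Call a prime $p$ *bad* if the submatrix has rank below $\rho/2$ modulo $p$. The Smith normal form shows that $p^{\lceil\rho/2\rceil}$ then divides the determinant. So the product of the bad primes is at most $\rho$, and there are at most $\log\rho$ of them.

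Hence we can choose $m+1$ primes $p\ge4s$ that are not bad and are bounded by a polynomial in $s$. By the Chinese remainder theorem, it suffices to count the solutions of $\chi$ modulo each of them. Fix one such $p$.

*The assignments.* Lemma 5.4 gives template forms $\ell_1,\dots,\ell_R$, with $R$ polynomial in $s$, that have at least $\rho/16\ge2^m$ cells of nonzero mass. Let $b(\xi)\in\{0,1\}^{Rp}$ list the truth values of the statements $\ell_i(\xi)\equiv a \pmod p$. This vector identifies the cell of $\xi$. Let $A$ be the set of vectors of the cells of nonzero mass. Choose $j$ with $1/4<|A|/2^j\le1/2$. Then $m<j\le Rp+2$.

We isolate cells as in [VV86]. A random affine map $h:\{0,1\}^{Rp}\to\{0,1\}^j$ over the two-element field has pairwise independent values. So a fixed $\beta\in\{0,1\}^j$ has exactly one preimage in $A$ with probability at least
$$|A|2^{-j}\,(1-|A|2^{-j})\ge1/8 .$$
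Since $2^m(7/8)^{8m}<1$, there are maps $h_1,\dots,h_{8m}$ such that every $\beta\in\{0,1\}^m0^{j-m}$ has exactly one preimage in $A$ under one of them. The primes, templates and maps form the advice. We abbreviate $h_i(b(\xi))$ to $h_i(\xi)$.

*The weights.* Let $\mu_i(\beta)$ be the mass of $\{\xi:h_i(\xi)=\beta\}$, and put
$$w_i(\beta)=\mu_i(\beta)^{p-2}\prod_{i'<i}\big(1-\mu_{i'}(\beta)^{p-1}\big).$$
For $\beta\in\{0,1\}^m0^{j-m}$, some $\mu_i(\beta)$ is nonzero. Modulo $p$, the product $\mu_i(\beta)w_i(\beta)$ is 1 for the first such $i$ and 0 for all other $i$.

Let $\chi'(\beta)$ be 1 if $\beta=\alpha0^{j-m}$ for a satisfying assignment $\alpha$ of $\chi$, and 0 otherwise. Define
$$g(\xi)=\sum_{i=1}^{8m}\chi'(h_i(\xi))\,w_i(h_i(\xi)).$$
Then
$$\Lambda(g)\equiv\sum_\beta\chi'(\beta)\sum_i\mu_i(\beta)w_i(\beta)\equiv\sum_\beta\chi'(\beta)\pmod p .$$
The right-hand side is the number of solutions of $\chi$.

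*The expression.* It remains to write $g$, modulo $p$, as a short expression. Constants are sums of $\mathtt 1$'s, and $-1$ is written as $p-1$. Each bit of $b(\xi)$ has the form $1-(\langle t\rangle-a)^{p-1}$. Each bit of $b(\eta)$ has the same form with $[t]$.

Boolean formulas in these bits are translated by writing conjunction as a product and negation as subtraction from 1. A parity has a Boolean formula of quadratic size. So the bits of $h_i(\xi)$ and $h_i(\eta)$, and the value $\chi'(h_i(\xi))$, have expressions of polynomial length.

Finally, $\mu_{i'}(h_i(\xi))$ is the value modulo $p$ of $\sharp e$, where $e$ translates the Boolean formula $h_{i'}(\eta)=h_i(\xi)$. The powers and products in $w_i$ repeat these expressions polynomially often.

The resulting expression can be written down in polynomial time, and its value does not depend on $\eta$. By Lemma 5.1 and $\Lambda(1)=1$, its number of parses is congruent to $\Lambda(g)$. ∎

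The two theorems now follow.

**Proof of Theorem 3.2.** Part 1 is Lemma 4.2.

For part 2, take a fragment in which $\rho$ is not polynomially bounded. Along some infinite sequence of sizes $s$, the number $m=\lfloor\log\rho(s)\rfloor-4$ satisfies $m/\log s\to\infty$. Suppose that the counting problem of $H$ has polynomial circuits. Then Lemma 5.5 gives circuits for #3SAT of size $s^{O(1)}=2^{o(m)}$ for infinitely many $m$. This contradicts the hypothesis.

For part 3, given $m$, apply Lemma 5.5 with an $s$ that is polynomial in $m$. ∎

**Proof of Theorem 3.3.** Lemma 4.5 shows that (1) implies (2), and (2) trivially implies (3). Lemma 5.2, applied to each fragment, shows that (3) implies (1). ∎

## 6 Conclusions

A feature theory does determine a great deal about its grammars, through the pattern of consistency among its descriptions. Under non-uniform #ETH, the rank of this pattern decides whether all grammars have polynomial-size circuits for counting parses. Unconditionally, its contrast decides whether they all have polynomial tables of bounded fan-out. Neither criterion depends on how hard it is to decide satisfiability.

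The results have two limits. They concern the class of all off-line parsable grammars over a theory, so a formalism that restricts the sharing of features may escape the lower bounds. Also, the lower bound for recognition is proved only for tables. We have not shown that superpolynomial contrast excludes every efficient recognition algorithm.
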